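# Frequency Response Identification with Near-Minimal Order: Polynomial-Time and Finite-Sample Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding the simplest stable model that explains noisy frequency response data. Minimizing the nuclear norm of a Loewner matrix under a Pick constraint is a convex heuristic for this problem, with no known guarantee on the order of the stable model. We give a semidefinite programming algorithm that has such a guarantee. Suppose that a scalar model of order $\kappa$ in $\mathcal H_\infty(\rho,K)$ fits the data within tolerances $\epsilon_r\ge\epsilon$. For any fixed $\gamma>0$, the algorithm returns a model that keeps the decay rate $\rho$ and meets the gain bound and every tolerance up to a factor $1+\gamma$. Its order is nearly linear in $\kappa\ln(K/\epsilon)$, whatever the frequency grid and the value of $\rho$. The method extends to MIMO systems and to $\mathcal H_\infty$ model reduction with arbitrary frequency weights. Under random noise, it yields one low-order model whose error is nearly minimax at every frequency.

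## I. Introduction

Control-oriented identification starts from frequency response measurements, bounds on their errors, and prior information on the decay rate $\rho$ and the gain $K$ of the plant. The models compatible with this information form the consistency set. Nevanlinna–Pick theory decides whether the set is empty and otherwise produces a member [2], [3]. With $M$ frequency points, the order of that member is generally proportional to $M$. Truncating its impulse response at accuracy $\epsilon$ gives order roughly $\ln(K/\epsilon)/(\rho-1)$, which is large for lightly damped plants. Neither figure reflects the order that the data require.

Low-order stable interpolation has a long history [4]–[6]. For noisy data, the prevailing approach replaces the order by the nuclear norm of a Hankel or Loewner matrix [7]–[9], although this surrogate can fail on second-order systems [10]. Finite-sample error bounds are available for regularized estimators [11], [12] and for the empirical transfer function estimate [13]. Honarpisheh and Sznaier [1] obtained one for Loewner nuclear norm minimization under a Pick constraint, and observed numerically that it favors low order. These results bound the estimation error. They do not compare the order of a consistent stable model with the least possible order.

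The same difficulty arises in frequency-weighted model reduction [14], [15]. Exact $\mathcal H_\infty$ reduction is NP-hard even for scalar systems without weights [16]. The work closest to ours is the convex relaxation of Megretski [17] and of Sou, Megretski and Daniel [18], which we use as our first step. It produces a low-order fit that may be unstable. Without weights, the unstable part can be removed at the cost of an error factor proportional to the order. That operation spreads error over all frequencies, so it need not respect tight tolerances in one band and loose ones in another.

*Contributions:* To our knowledge, this paper gives the first approximation guarantee for the minimum-order member of the consistency set that is independent of both $M$ and $\rho$.

- We compute a model that is consistent up to a factor $1+\gamma$ and has order nearly linear in $\kappa\ln(K/\epsilon)$, where $\kappa$ is the minimum order. For MIMO systems, the bound is multiplied by the smaller of the input and output dimensions.
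- For $\mathcal H_\infty$ model reduction with arbitrary rational weights, we obtain error within $1+\gamma$ of the best stable model of order $\kappa$. The order is nearly quadratic in $\kappa$ and independent of the degree and conditioning of the weights.
- In the statistical setting of [1], we obtain a stable model of nearly linear order whose error is minimax over $\mathcal H_\infty(\rho,K)$ up to a logarithmic factor. This holds at all frequencies simultaneously and on any grid.
- We show that a rank-one Loewner matrix and a feasible Pick constraint can coexist with a minimum order proportional to $M$.

Section II collects background. Section III states the problem and the algorithm, and Section IV analyzes it. Section V gives two examples, and Section VI lists open questions.

## II. Preliminaries

### A. Notation

| Symbol | Meaning |
|---|---|
| $\mathbb D,\ \mathbb T,\ \mathbb E$ | Open unit disk, unit circle, and exterior of the closed disk including $\infty$ |
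| $\lVert X\rVert$ | Spectral norm |
| $F^\#(z)$ | $F(1/\bar z)^*$, which equals $F(z)^*$ on $\mathbb T$ |
| $\mathcal H_\infty(\rho,K)$ | Functions analytic and of norm at most $K$ in the open disk of radius $\rho\ge1$ |
| $\deg G$ | McMillan degree |
| $C$ | An absolute constant that may change from line to line |

As in [1], $z$ is the delay variable. A rational function is therefore *stable* if it has no poles in $\overline{\mathbb D}$. Models are $n_y\times n_u$, and $n=\min(n_y,n_u)$.

Let $\operatorname{ord}G$ be the sum, over all points including $\infty$, of the largest pole order among the entries of $G$. It is subadditive under sums and products, and

$$\operatorname{ord}G\le\deg G\le n\operatorname{ord}G.\tag{1}$$

### B. Loewner Matrices and Stable Interpolation

For scalar samples $(z_r,w_r)$, the Loewner matrix used in [1] has entries $(\bar w_r-w_s)/(\bar z_r-z_s)$. Its rank is at most the degree of any real rational interpolant [19]. The Pick condition is a linear matrix inequality (LMI) in the $w_r$ that holds exactly when an interpolant exists in $\mathcal H_\infty(\rho,K)$. The low-degree interpolant and the bounded interpolant can be different functions, as Section V-A shows.

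### C. Model Spaces and the Compressed Shift

The following facts are standard [20], [21]. All Blaschke products are finite and scalar.

For a Blaschke product $\Theta$, let $\mathcal V(\Theta)$ consist of the stable $f$ for which $f/\Theta$ has no poles in $\mathbb E$. This space has dimension $\deg\Theta+1$, and $\mathcal V(\Theta_1)\mathcal V(\Theta_2)\subseteq\mathcal V(\Theta_1\Theta_2)$. Membership of a matrix is understood entrywise. For stable $F$, the least $\deg\Theta$ with $F\in\mathcal V(\Theta)$ is $\operatorname{ord}F$.

The model space $\mathcal K_\Theta=H^2\ominus\Theta H^2$ consists of those $f\in\mathcal V(\Theta)$ for which $f/\Theta$ vanishes at $\infty$. Its reproducing kernel at $\zeta\in\mathbb T$ has squared norm $|\Theta'(\zeta)|$.

Let $b$ be a Blaschke product with zeros $a_1,\dots,a_s$, where $s\ge1$. On $\mathbb T$,

$$\frac{\zeta b'(\zeta)}{b(\zeta)}=|b'(\zeta)|=\sum_{i=1}^s\frac{1-|a_i|^2}{|\zeta-a_i|^2}.\tag{2}$$

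Let $\nu$ be the measure with density $|b'|$ relative to normalized arc length. It has mass $s$, and every positive power of $b$ is uniformly distributed on $\mathbb T$ under $\nu/s$.

The rational function $\zeta b'/b$ has degree at most $2s$ and is positive on $\mathbb T$, so its zeros are symmetric about $\mathbb T$. Let $c_b$ be the Blaschke product formed from its zeros in $\mathbb D$. Then $\deg c_b\le s$, and $c_b\,\zeta b'/b$ has no zeros in $\mathbb E$.

Let $\Pi$ be the orthogonal projection onto $\mathcal K_b$. The compressed shift $S$ acts on $\mathcal K_b$ by $Sx=\Pi(\zeta x)$. For stable $f$ and $x\in H^2$, we have $\Pi(fx)=f(S)\Pi x$. The eigenvalues of $f(S)$ are the numbers $f(a_i)$. By (2), every stable outer function $\psi$ therefore satisfies

$$\ln\det\big(\psi(S)\psi(S)^*\big)=\int\ln|\psi|^2\,d\nu.\tag{3}$$

## III. Low-Order Identification via Repeated Pole Reflection

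### A. Problem Statement

A *specification* is a finite list of constraints

$$\|W_1(z)\,(G(z)-Y(z))\,W_2(z)\|\le1.\tag{4}$$

Each constraint is imposed either at a conjugate pair of points of $\mathbb T$, with conjugate data, or on all of $\mathbb T$. In the second case, $W_1,W_2,Y$ are real rational and have no poles on $\mathbb T$.

A measurement $\|G(z_r)-Y_r\|\le\epsilon_r$ is a constraint of the first kind. Weighted model reduction uses the second kind. Let $\operatorname{err}(G)$ be the supremum of the left side of (4) over the specification. Let $\bar W$ be the corresponding supremum of $\|W_1\|\|W_2\|$. For measurements, $\bar W=1/\min_r\epsilon_r$.

We consider two kinds of prior information. For $\alpha\ge1$, let $\mathcal C(\alpha)$ consist of the real rational $G$ such that $\operatorname{err}(G)\le\alpha$ and

- **Case (a):** $G\in\mathcal H_\infty(\rho,\alpha K)$;
- **Case (b):** $G$ has no poles in $|z|\le\rho$.

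In case (a), $\mathcal C(1)$ is the set of rational models in the consistency set of [2], [3].

*Goal:* Given $k\ge1$ and $0<\gamma\le1$, either certify that $\mathcal C(1)$ has no member of degree at most $k$, or find a member of $\mathcal C(1+\gamma)$ whose degree is not much larger than $k$.

### B. Identification Algorithm

Set $\beta=\gamma/4$. In case (b), set $s_0=2k$. In case (a), set

$$\Omega=\max(1,K\bar W),\qquad \ell=\lceil\beta^{-1}\ln(n\Omega/\beta)\rceil,\qquad s_0=2k\ell.$$

The remaining parameters are

$$\mu=\frac{\gamma}{12(1+\log_2s_0)},\qquad D=\big\lceil(8/\mu)^{1+8/\gamma}\big\rceil,\qquad t=e^{\mu/D},\qquad \xi=\frac{\mu}{D^2},\tag{5}$$

together with $\tau=\mu/(2k\Omega)$ in case (a) and $\tau=0$ in case (b).

Lemma 5 in Appendix B gives an explicit polynomial $\Phi$ of degree at most $D$ such that

$$\Phi(0)=0,\qquad\Phi(1)=1,\qquad e^{-\beta}|\Phi|+|1-\Phi|\le1+\mu\ \text{ on }\overline{\mathbb D}.\tag{6}$$

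**Step 1: Unstable fit.** Find a real-valued trigonometric polynomial $Q$ and a matrix trigonometric polynomial $U$, both of degree at most $k$, such that

$$Q\ge1\ \text{ on }\mathbb T,\qquad \|W_1(U-QY)W_2\|\le Q\ \text{ for every constraint}.\tag{7}$$

In case (a), also require $\|U\|\le KQ$ on $\mathbb T$. Put $R=U/Q$. This is the relaxation of [17], [18].

From now on, use the variable $\zeta=z/\rho$. The data then lie on the circle $|\zeta|=1/\rho$, and the pole constraint becomes stability. In case (a), append the constraint $\|G/K\|\le1$ on $|\zeta|=1$.

For a stable matrix $P$ and a stable scalar $q$, define the linearized residual, in the manner of Levy [22], by

$$\mathcal E(P,q)=W_1(P-qY)W_2.$$

Let $\operatorname{res}(P,q)$ be the supremum of its norm over all constraints, including the appended one. A real stable $G$ belongs to $\mathcal C(\alpha)$ exactly when $\operatorname{res}(G,1)\le\alpha$.

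**Step 2: Initial pair.** Use Lemma 1 to convert $R$ into a stable $P$ and a Blaschke product $b$.

**Step 3: Removal of unstable poles.** While $s=\deg b\ge1$, perform the following round.

1. Choose a multiplicity $m$. In case (a), take $m=\lceil2k\ln(1/\tau)/(\xi s)\rceil$. In case (b), take $m=2km'$, where $m'$ is the least positive integer with $5k\ln(2esm')\le\xi sm'$. Put $\Theta=b^mc_b$.

2. Find finitely many pairs $(P_i,q_i)$ with entries in $\mathcal V(\Theta)$ such that
$$\begin{aligned}
&\textstyle\sum_i|q_i|^2\le1&&\text{on }\mathbb T,\\
&\textstyle\sum_i\mathcal E(P_i,q_i)\mathcal E(P_i,q_i)^*\preceq(1+\mu)^2I&&\text{for every constraint},\\
&\ln\det A\ge-\xi s,&&A=\textstyle\sum_iq_i(S)q_i(S)^*.
\end{aligned}\tag{8}$$

3. Use Lemma 3 to obtain a stable vector $\chi$ and a Blaschke product $b_1$. Put $(P_\chi,q_\chi)=\sum_i\chi_i(P_i,q_i)$ and $x=q_\chi/b_1$.

4. Replace $(P,b)$ by
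$$(P_+,b_+)=(uP_\chi+vP,\ b_1^D),\qquad u=b_1^{D-1}\frac{\Phi(x)}x,\qquad v=\frac{b_1^D(1-\Phi(x))}b.\tag{9}$$

**Step 4: Output.** Now $b$ is a unimodular constant. Put $G=P/b$ and return $\hat G(\zeta)=\frac12\big(G(\zeta)+\overline{G(\bar\zeta)}\big)$.

If (7) or (8) is infeasible, the algorithm stops and rejects $k$.

*Remark 1 (Computation).* Let $y_i$ be the coefficient vector of $(P_i,q_i)$. All three sums in (8) are linear in $X=\sum_iy_iy_i^*\succeq0$, and factoring $X$ recovers the pairs. After denominators are cleared, a constraint on a circle asks for positivity of a matrix trigonometric polynomial, which is an LMI. The determinant constraint is also semidefinite representable. Hence (7) and (8) are semidefinite programs (SDPs).

The other operations are root finding, spectral factorization and linear algebra. We treat these operations and SDP solving as exact. "Polynomial time" means polynomially many such operations on inputs of polynomial size. We do not analyze bit complexity.

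*Remark 2.* The poles of $b^m$ are the mirror images of the zeros of $b$, each repeated $m$ times. Reflecting unstable poles once is a familiar heuristic from vector fitting [23]. Section V-B shows that repetition is necessary.

## IV. Order and Sample Complexity Analysis

**Theorem 1.** *If $\mathcal C(1)$ contains a model of degree at most $k$, then every SDP met by the algorithm is feasible. Whenever all of them are feasible, the output satisfies $\hat G\in\mathcal C(1+\gamma)$ and*

$$\deg\hat G\le n\,k\Lambda\left(\frac{\ln(8k\Lambda)}{\gamma}\right)^{C/\gamma},\qquad
\Lambda=\begin{cases}\ln(8nk\Omega)&\text{in case (a)},\\ k&\text{in case (b)}.\end{cases}\tag{10}$$

*The algorithm solves at most $2+\log_2s_0$ SDPs and runs in polynomial time for each fixed $\gamma$.*

The minimum order $\kappa$ need not be known. Trying $k=1,2,\dots$ succeeds no later than $k=\max(\kappa,1)$, and each rejection certifies that $\kappa>k$. No separation of the poles or of the frequency points is required.

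For $\rho=1$, the gain bound is itself a constraint of the form (4), so the smaller of the two values of $\Lambda$ is available. In case (b), bisection on the scale of the weights gives the model reduction guarantee stated in Section I. For that problem, removing both the slack and the excess order is NP-hard [16].

We next specialize to the scalar statistical model of [1], with arbitrary frequency points.

**Assumption 1.** The plant $G_0\in\mathcal H_\infty(\rho,K)$ is real and scalar, has degree at most $\kappa\ge1$, and $\rho>1$. The observations are $G_0(z_r)+v_{ri}$ for $r\le M$ and $i\le N$, with $z_r\in\mathbb T$. The $v_{ri}$ are independent, have mean zero, and satisfy $|v_{ri}|\le\eta_r$ for known $\eta_r>0$.

The accuracy that this experiment permits at $z\in\mathbb T$ is measured by

$$\omega(z)=\max\{|F(z)|:\ F\in\mathcal H_\infty(\rho,K),\ \|F\|_{\mathcal D}\le1\},\qquad
\|F\|_{\mathcal D}^2=N\sum_r\frac{|F(z_r)|^2+|F(\bar z_r)|^2}{\eta_r^2}.$$

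Here $F$ may have complex coefficients. Also define

$$\omega_0=\min\Big\{K,\Big(2N\sum_r\eta_r^{-2}\Big)^{-1/2}\Big\},\qquad M'=\Big\lceil\frac{\pi K}{(\rho-1)\omega_0}\Big\rceil.$$

**Corollary 1.** *Fix $\gamma\in(0,1]$ and $\delta\in(0,1)$. Under Assumption 1, there is an estimator that does not use $\kappa$, runs in time polynomial in $M,N,M'$, and has the following properties with probability at least $1-\delta$:*

1. *$\hat G\in\mathcal H_\infty(\rho,(1+\gamma)K)$;*
2. *$\deg\hat G$ obeys (10) with $n=1$, $k=\kappa$ and $\Lambda=\ln(8\kappa K/\omega_0)$;*
3. *for all $z\in\mathbb T$,*
$$|\hat G(z)-G_0(z)|\le34\sqrt{\ln(4M'/\delta)}\;\omega(z).\tag{11}$$

*Conversely, there is an admissible noise law under which, at each $z$, every estimator errs by at least $\omega(z)/C$ with probability at least $1/4$ for some real plant in $\mathcal H_\infty(\rho,K)$.*

The converse ranges over the whole prior class, with no restriction on order. Thus requiring a stable model of nearly the true order costs only a logarithmic factor relative to the minimax accuracy for that class. This includes band-limited experiments, where $\omega$ can vary by many orders of magnitude.

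*Remark 3 (Uniform grids).* Take $z_r=e^{\mathrm j\pi(r-1/2)/M}$, $\eta_r=\bar\eta$ and $T=MN$. Let $d$ be the least positive integer with $K\rho^{1-d}/(\rho-1)\le\bar\eta/\sqrt T$, and suppose $2M\ge d$. Truncating $F$ to $d$ terms and applying the discrete Parseval identity gives $\omega\le3\bar\eta\sqrt{d/T}$.

For fixed $\rho,K,\bar\eta,\delta$, the $\mathcal H_\infty$ error is therefore $\mathcal O(T^{-1/2}\ln T)$. The rate $N^{-1/3}$ of [1], obtained with $M\asymp N^{1/3}$, corresponds to $T^{-1/4}$. Near-parametric rates for exponentially stable systems are classical [24]. The new feature of Corollary 1 is the accompanying order guarantee on every grid.

The proof of Theorem 1 has four parts.

- Section IV-A constructs the initial pair.
- Section IV-B proves that (8) is feasible, although the poles of the optimal model are unknown.
- Section IV-C shows that each round halves $\deg b$ and barely increases the residual.
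- Section IV-D adds up the costs.

Section IV-E then proves the corollary.

### A. The Initial Pair

**Lemma 1.** *If $\mathcal C(1)$ has a member of degree at most $k$, then Step 1 is feasible. From any solution one can compute a stable $P$ and a Blaschke product $b$ with*

$$\deg b\le s_0,\qquad\operatorname{ord}P\le2s_0,\qquad\operatorname{res}(P,b)\le e^\beta.$$

*Proof.* By (1), the member can be written as $P_\star/a$, where $P_\star$ and the scalar $a$ are polynomials in $z$ of degree at most $k$. Scale them so that $|a|\ge1$ on $|z|=1$. Then $Q=|a|^2$ and $U=P_\star\bar a$ are feasible.

For any solution, $R$ has no poles on the data circle and $\operatorname{err}(R)\le1$. In case (a), also $\|R\|\le K$ on that circle.

*Case (b).* If $R$ has a pole on $|\zeta|=1$, first dilate its argument slightly, so that this no longer occurs and $\operatorname{err}(R)\le e^\beta$. Let $b$ be the smallest Blaschke product that cancels the poles of $R$ in $\mathbb D$, and put $P=bR$. The claims follow from $\operatorname{ord}R\le2k$ and $|b|\le1$.

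*Case (a).* Here $R$ may be large on $|\zeta|=1$, and we must clip it without spoiling the fit. Write $R=e^\beta K\,V/d$, where the matrix $V$ and the scalar $d$ are polynomials in $\zeta$ of degree at most $2k$ with no common zero. By the Fejér–Riesz theorem, there is a polynomial $h$ of degree at most $2k\ell$, zero-free in $\overline{\mathbb D}$, with

$$|h|^2=|d|^{2\ell}+\operatorname{Tr}\big[(V^*V)^\ell\big]\quad\text{on }\mathbb T.$$

Put $\tilde d=\zeta^{2k}d^\#$, $\tilde V=\zeta^{2k}V^\#$ and $\tilde h=\zeta^{2k\ell}h^\#$. Then $h\tilde h=(d\tilde d)^\ell+\operatorname{Tr}[(\tilde VV)^\ell]$. Define

$$b=\tilde h/h,\qquad P=R\,(d\tilde d)^\ell/h^2.$$

The function $b$ is a Blaschke product of degree $s_0$, and $P$ is stable with $\operatorname{ord}P\le2s_0$. On $\mathbb T$,

$$\|P\|\le e^\beta K\frac{\|V\|\,|d|^{2\ell-1}}{|d|^{2\ell}+\|V\|^{2\ell}}\le e^\beta K.$$

Now fix $\zeta_0$ on the data circle and put $X=V(\zeta_0)/d(\zeta_0)$, so that $\|X\|\le e^{-\beta}$. At $\zeta_0$,

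$$bR-P=R\cdot\frac{d^\ell}h\cdot\frac{\operatorname{Tr}[(\tilde VX)^\ell]}h.$$

With $X$ held fixed, both fractions are stable functions of $\zeta$. They are bounded by $1$ and $ne^{-\beta\ell}$, respectively, on $\mathbb T$ and hence at $\zeta_0$. Thus $\|bR-P\|\le nKe^{-\beta\ell}$ on the data circle. The residual there is at most $1+n\Omega e^{-\beta\ell}\le1+\beta\le e^\beta$. ∎

### B. Feasibility with Reflected Poles

We multiply the optimal model by a scalar function that cancels its poles and has modulus near one on most of $\nu$. The multiplier comes from a ratio of Christoffel functions. Ostrovskii [25] uses the same trace identity, for polynomials, to construct reproducing filters.

**Lemma 2.** *If $G_\star\in\mathcal C(1)$ has degree at most $k$, then (8) is feasible for every Blaschke product $b$ of degree $s\ge1$.*

*Proof.* Choose a Blaschke product $B$ of degree $k$ with $G_\star\in\mathcal V(B)$, and let

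$$\mathcal S=\{f\in\mathcal K_{b^m}:\ fB\in\mathcal V(b^m)\}.$$

The space $\mathcal V(b^m)$ has codimension $k$ in $\mathcal V(b^mB)$, so $\mathcal S$ has codimension at most $k$ in $\mathcal K_{b^m}$. For an orthonormal basis $(f_i)$ of $\mathcal S$, define

$$\theta=\frac{\sum_if_if_i^\#}{m\,\zeta b'/b}.$$

On $\mathbb T$, the numerator and denominator are the diagonals of the reproducing kernels of $\mathcal S$ and $\mathcal K_{b^m}$. Hence

$$0\le\theta\le1,\qquad\int(1-\theta)\,d\nu=\frac{ms-\dim\mathcal S}m\le\frac km.\tag{12}$$

The functions $f_i^\#$, $f_i/b^m$, $f_iB/b^m$, $G_\star/B$ and $(c_b\,\zeta b'/b)^{-1}$ have no poles in $\mathbb E$. Consequently, neither $\theta/\Theta$ nor $\theta G_\star/\Theta$ has a pole in $\mathbb E$.

Let $\psi$ be a stable outer function with

$$\psi\psi^\#=\tau^2+(1-\tau^2)\theta.$$

In case (b), the right side is not identically zero by (13) below. We have $|\psi|\le1$ on $\overline{\mathbb D}$. Since $1/\psi^\#$ has no poles in $\mathbb E$, we also have $\psi\in\mathcal V(\Theta)$. We show that a single pair with $q=\psi$ satisfies (8).

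*Case (a).* Put $F=\tau^2G_\star/\psi^\#$, so that $\|F\|\le\tau K$ on $\mathbb T$. Let $\Delta=\sum_{j\ge1}F_j\zeta^j$ be the strictly causal part of its Fourier series. Then $F-\Delta$ has no poles in $\mathbb E$, and so

$$\psi G_\star-\Delta=(1-\tau^2)\,\theta G_\star/\psi^\#+(F-\Delta)\in\mathcal V(\Theta).$$

Moreover, $\Delta\in\mathcal V(B)$. For unit vectors $y,y'$, the Hankel matrix $(y^*F_{i+j+1}y')_{i,j\ge0}$ therefore has rank at most $k$ and norm at most $\tau K$. The sum of the moduli along any one diagonal is at most the nuclear norm, and hence at most $k\tau K$. The main diagonal and the next one contain all coefficients of $y^*\Delta y'$. It follows that $\|\Delta\|\le2k\tau K$ on $\overline{\mathbb D}$, and

$$\operatorname{res}(\psi G_\star-\Delta,\psi)\le1+2k\tau\Omega=1+\mu.$$

By the weighted arithmetic–geometric mean inequality, $|\psi|^2=\theta+\tau^2(1-\theta)\ge\tau^{2(1-\theta)}$ on $\mathbb T$. Equations (3) and (12) now give

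$$\ln\det A\ge-\frac{2k}m\ln\frac1\tau\ge-\xi s.$$

*Case (b).* Here $\psi G_\star=\theta G_\star/\psi^\#\in\mathcal V(\Theta)$ and $\operatorname{res}(\psi G_\star,\psi)\le1$. It remains to bound $\int\ln(1/\theta)\,d\nu$.

Let $p_1,\dots,p_k$ be the zeros of $B$, and put

$$g_j=\tfrac12\Big(1-\overline{b(p_j)}^{\,m'}b^{m'}\Big).$$

Then $|g_j|\le1$ on $\mathbb T$, $g_j\in\mathcal V(b^{m'})$, and $g_j/b^{m'}$ vanishes at $1/\bar p_j$. Multiplication by $\prod_jg_j$ therefore maps $\mathcal K_{b^{m/2}}$ contractively into $\mathcal S$. Apply this map to the reproducing kernel of $\mathcal K_{b^{m/2}}$ at $\zeta\in\mathbb T$. Since $\sum_i|f_i(\zeta)|^2\ge|f(\zeta)|^2/\|f\|_{H^2}^2$ for every nonzero $f\in\mathcal S$, we obtain

$$\theta(\zeta)\ge\tfrac12\prod_j|g_j(\zeta)|^2.\tag{13}$$

Let $Z=\{\zeta\in\mathbb T:\theta(\zeta)<1/2\}$. By (12), $\nu(Z)\le1/m'$. Outside $Z$, we have $\ln(1/\theta)\le2(1-\theta)$, which contributes at most $1/m'$ to the integral.

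For $|w|<1$, we have $|1-w\zeta|^{-1/2}\le\sqrt2\,\Re\big[(1-w\zeta)^{-1/2}\big]$. The right side has mean $\sqrt2$ on $\mathbb T$. Uniform distribution of $b^{m'}$ thus gives $\int|g_j|^{-1/2}d\nu\le2s$. If $\nu(Z)>0$, Jensen's inequality yields

$$\int_Z\ln|g_j|^{-2}\,d\nu\le4\nu(Z)\ln\frac{2es}{\nu(Z)}\le\frac4{m'}\ln(2esm'),$$

because $y\ln(2es/y)$ increases on $(0,2s]$. Combining these estimates with (13),

$$-\ln\det A=\int\ln\frac1\theta\,d\nu\le\frac{1+\ln2+4k\ln(2esm')}{m'}\le\frac{5k\ln(2esm')}{m'}\le\xi s.\qquad∎$$

### C. Halving the Number of Unstable Poles

The SDP need not return the pair constructed in Lemma 2. The next lemma, a form of the classical Takagi–Sarason interpolation theorem, extracts what we need from any solution.

**Lemma 3** (Proof in Appendix B). *Let $q_1,\dots,q_J$ be stable, with $\sum_i|q_i|^2\le1$ on $\mathbb T$. Then $A=\sum_iq_i(S)q_i(S)^*\preceq I$. Suppose that $A$ is invertible and has exactly $s'$ eigenvalues below $t^{-2}$. Then one can compute a Blaschke product $b_1$ and a stable column $\chi$ with*

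$$\deg b_1\le s',\qquad\operatorname{ord}\chi\le s,\qquad\|\chi\|\le t\ \text{ on }\overline{\mathbb D},$$

*such that $(b_1-\sum_iq_i\chi_i)/b$ is stable.*

Combining the old and new pairs directly could multiply the residual by a constant in each round. The polynomial $\Phi$ avoids this by making the combination almost convex at every point.

**Lemma 4.** *Suppose that $\operatorname{res}(P,b)\le\alpha$, where $\alpha\ge e^\beta$. For any solution of (8), the matrix $P_+$ in (9) is stable, and*

$$\deg b_+\le s/2,\qquad\operatorname{res}(P_+,b_+)\le e^{3\mu}\alpha,\qquad\operatorname{ord}P_+\le\operatorname{ord}P+D(m+3)s.$$

*Proof.* The eigenvalues of $A$ are at most one, and $s'$ of them are below $e^{-2\mu/D}$. Thus $2\mu s'/D\le\xi s=\mu s/D^2$, which gives $\deg b_+\le Ds'\le s/2$.

Write $\Phi(x)=\sum_{j=1}^D\phi_jx^j$, where $\sum_j\phi_j=1$. Then

$$u=\sum_j\phi_jq_\chi^{j-1}b_1^{D-j},\qquad bv=\sum_j\phi_jb_1^{D-j}\big(b_1^j-q_\chi^j\big).$$

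The second sum is a stable multiple of $b_1-q_\chi$. By Lemma 3, both $u$ and $v$ are stable.

The functions $P_\chi$, $q_\chi$ and $b_1$ lie in a common space $\mathcal V(\Theta_1)$ with $\deg\Theta_1\le(m+3)s$. Hence $uP_\chi$ and $v$ lie in $\mathcal V(\Theta_1^D)$, which proves the order bound.

Since $uq_\chi+vb=b_+$,

$$\mathcal E(P_+,b_+)=u\,\mathcal E(P_\chi,q_\chi)+v\,\mathcal E(P,b).$$

By (8) and $\|\chi\|\le t$, we have $\operatorname{res}(P_\chi,q_\chi)\le t(1+\mu)$. Using $\alpha\ge e^\beta$, we obtain

$$\operatorname{res}(P_+,b_+)\le\alpha e^\mu\max_{\overline{\mathbb D}}\big(e^{-\beta}t|u|+|v|\big).\tag{14}$$

The function being maximized is subharmonic, so it suffices to consider $\mathbb T$. There $|x|\le t$, and the function equals $e^{-\beta}t|\Phi(x)/x|+|1-\Phi(x)|$. This expression is subharmonic in $x$, so it is at most

$$\max_{|x|=t}\big(e^{-\beta}|\Phi(x)|+|1-\Phi(x)|\big)=\max_{|w|=1}\ \max_{|x|=t}\big|we^{-\beta}\Phi(x)+1-\Phi(x)\big|.$$

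The maximum modulus of a polynomial of degree at most $D$ grows by at most $t^D$ between radii $1$ and $t$. By (6), the last quantity is at most $t^D(1+\mu)\le e^{2\mu}$. Substituting into (14) completes the proof. ∎

### D. Order of the Identified Model

*Proof of Theorem 1.* Feasibility follows from Lemmas 1 and 2.

Now suppose that all the SDPs are feasible. By Lemma 4, there are at most $1+\log_2s_0$ rounds. The final residual is at most

$$\exp\big(\beta+3\mu(1+\log_2s_0)\big)=e^{\gamma/2}\le1+\gamma.$$

The constraints are convex and invariant under conjugation of the coefficients. Hence $\hat G\in\mathcal C(1+\gamma)$, and Step 4 at most doubles the order.

In case (a), every round has $ms\le s_0+2k\xi^{-1}\ln(1/\tau)$. In case (b), the inequality $5k\ln(2ey)\le\xi y$ holds for all $y\ge Ck\xi^{-1}\ln(8k/\xi)$. Since $s\le2k$, this gives

$$ms\le4k^2+Ck^2\xi^{-1}\ln(8k/\xi).$$

In both cases $s_0\le Ck\Lambda/\gamma^2$. By (5), each of $D$, $1/\xi$, $(m+3)s/(k\Lambda)$ and the number of rounds is at most $(\gamma^{-1}\ln(8k\Lambda))^{C/\gamma}$. Summing the increments in Lemma 4 and applying (1) proves (10). The same estimates bound the sizes of all intermediate problems. ∎

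### E. Finite-Sample Estimation Error

*Proof of Corollary 1.* We first build confidence disks from linear estimators, following Donoho's optimal recovery approach [26].

Evaluation at $z$ has norm $\omega(z)$ with respect to the norm $\max\big(K^{-1}\sup_{|z'|<\rho}|F(z')|,\ \|F\|_{\mathcal D}\big)$. By the Hahn–Banach theorem, there are coefficients $c_r,c_r'$ such that

$$\Big|F(z)-\sum_r\big(c_rF(z_r)+c_r'F(\bar z_r)\big)\Big|\le\omega(z)\quad\text{for all }F\in\mathcal H_\infty(\rho,K),$$

$$\frac1N\sum_r\big(|c_r|^2+|c_r'|^2\big)\eta_r^2\le\omega(z)^2.$$

The Pick condition expresses $\omega(z)$ as the value of an SDP, and the dual program supplies these coefficients.

Let $y_r$ be the average of the observations at $z_r$, and put $Y(z)=\sum_r(c_ry_r+c_r'\bar y_r)$. Its bias is at most $\omega(z)$. Its random part is a sum of independent centered terms whose squared bounds add up to at most $2\omega(z)^2$. Hoeffding's inequality, applied to the real and imaginary parts, gives

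$$\Pr\big\{|Y(z)-G_0(z)|>(1+\lambda)\omega(z)\big\}\le4e^{-\lambda^2/8}.$$

Take $\lambda=\sqrt{8\ln(4M'/\delta)}$. Split the upper semicircle into $M'$ equal arcs, and impose $|G-Y|\le(1+\lambda)\omega$ at their midpoints. With probability at least $1-\delta$, the resulting set $\mathcal C(1)$ contains $G_0$.

On that event, Nevanlinna–Pick interpolation and symmetrization also give a member of degree at most $4M'$. Run case (a) for $k=1,\dots,4M'$ and return the first output, or zero if there is none. Constant functions show that $\omega\ge\omega_0$, so $\Omega\le K/\omega_0$. Theorem 1 gives the first two claims.

At each midpoint, $|\hat G-G_0|\le3(1+\lambda)\omega$. By Cauchy's estimate, members of $\mathcal H_\infty(\rho,K)$ are Lipschitz on $\overline{\mathbb D}$ with constant $K/(\rho-1)$. The function $\omega$ inherits this constant. Moving from $z$ to the nearest midpoint therefore changes $G_0$ and $\omega$ by at most $\omega_0$, and $\hat G$ by at most $2\omega_0$. Hence

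$$|\hat G(z)-G_0(z)|\le9(1+\lambda)\omega(z)\le12\lambda\,\omega(z).$$

Conjugate symmetry covers the lower semicircle, which proves (11).

For the converse, write an extremal function for $\omega(z)$ as $F_1+\mathrm jF_2$, where $F_1,F_2$ have real coefficients. Both satisfy the constraints defining $\omega$. One of them, say $F_1$, has $|F_1(z)|\ge\omega(z)/2$.

Give each $v_{ri}/\eta_r$ a fixed symmetric density that is supported in $\mathbb D$ and has a smooth square root. The squared Hellinger distance between this density and its translate by $h$ is at most $C|h|^2$. For the plants $\pm cF_1$ with $0<c\le1$, the two laws of the data thus have squared Hellinger distance at most $Cc^2$. For a small absolute $c$, their total variation distance is at most $1/2$. Under one of these plants, any estimator then errs by at least $c\,\omega(z)/2$ with probability at least $1/4$. ∎

## V. Examples

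### A. Loewner Rank and the Pick Condition Do Not Control the Order

Take $z_r=e^{\mathrm j\pi(r-1/2)/M}$ and $w_r=1/z_r$, with $\epsilon_r=1/4$, $K=2$ and $\rho=2^{1/(2M)}$. The Loewner matrix has entries $-1/(\bar z_rz_s)$, so its rank is one. The Pick condition also holds, because $-z^{2M-1}\in\mathcal H_\infty(\rho,K)$ interpolates the data.

Let $G\in\mathcal C(2)$ have degree $d$, and put $f=\Re(zG)$ on $\mathbb T$. This function has mean zero, but it is at least $1/2$ at $2M$ equally spaced points. Its total variation is therefore at least $M$.

On the other hand, $|f|\le4$, and $f$ takes each value at most $2(d+1)$ times. Its total variation is thus at most $16(d+1)$. Hence

$$d\ge M/16-1.$$

Even exact minimization of the Loewner rank under the Pick constraint would not certify a low-order stable model.

### B. Reflected Poles Must Be Repeated

In case (b), take $\rho=1$, $Y=-1/z$, $W_1=(1-az)^k$ and $W_2=1$, where $0<a<1$. The stable model $((1-az)^{-k}-1)/z$ has degree $k$ and error one. Step 1 may return $R=Y$. Reflecting its pole with multiplicity $m$ gives the polynomials $G$ of degree at most $m$.

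For such a $G$, the polynomial $(1-az)^k(1+zG)$ has constant term one and maximum modulus $\operatorname{err}(G)$ on $\mathbb T$. Suppose that error at most $\alpha$ is attainable for $a$ arbitrarily close to one. By compactness, some polynomial of degree at most $m+k+1$ then has constant term one, coefficients bounded by $\alpha$, and a $k$-fold zero at $1$.

A polynomial of degree at most $d$ with coefficients bounded by one and constant term $a_0\ne0$ has at most $C\sqrt{d(1-\ln|a_0|)}$ zeros at $1$ [27]. Therefore

$$k^2\le C(m+k+1)(1+\ln\alpha).$$

A single reflection can thus lose a factor exponential in $k$, and constant error needs multiplicity of order $k^2$. In this sense, the quadratic dependence in case (b) is inherent to pole reflection.

## VI. Conclusions

The minimum-order consistent model can be approximated in polynomial time on any frequency grid, with arbitrarily small fixed slack and nearly linear order. In the statistical setting, the resulting model is stable, has low order, and is nearly minimax for the prior class at every frequency.

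The constants in (10) are large, and we make no claim about the practical performance of these parameter choices. Three questions remain open. The first is whether nearly linear order can be reached with no dependence on the dynamic range, which by Section V-B requires another way to choose poles. The second is whether the MIMO factor $n$ can be removed. The third is whether the dependence on $1/\gamma$ can be made polynomial.

## Appendix A: Technical Background

We use the matrix form of the Adamjan–Arov–Krein theorem.

**Theorem 2** ([28], [29]). *Let $F$ be a rational column with no poles on $\mathbb T$. For $g\in H^2$, let $H_Fg$ be the projection of $Fg$ onto the negative Fourier modes. Suppose that at most $s'$ singular values of $H_F$ exceed $t$. Then there is a rational column $Z$ with $\|F-Z\|\le t$ on $\mathbb T$ whose unstable part has McMillan degree at most $s'$. It can be computed from a balanced realization of the unstable part of $F$.*

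## Appendix B: Supporting Results

*Proof of Lemma 3.* Let $\mathbf q=[q_1\ \cdots\ q_J]$, and define $\mathcal T:H^2(\mathbb C^J)\to\mathcal K_b$ by $\mathcal Tx=\Pi(\mathbf qx)$. Then $\|\mathcal T\|\le1$ and $\mathcal T\mathcal T^*=A$, so $A\preceq I$.

If $A$ is invertible, then $\mathcal T$ is onto. Its kernel is shift invariant and has codimension $s$. By the Beurling–Lax theorem, the kernel equals $\Xi H^2(\mathbb C^J)$ for a square rational inner function $\Xi$.

Choose a polynomial column $\chi^0$ with $\mathcal T\chi^0=\Pi1$, and put $F=\Xi^\#\chi^0$. For $g\in H^2$, the solutions of $\mathcal Tx=\Pi g$ form the set $\chi^0g+\Xi H^2(\mathbb C^J)$. Computing their least norm in two ways gives

$$\|H_Fg\|=\|A^{-1/2}\Pi g\|.$$

Thus exactly $s'$ singular values of $H_F$ exceed $t$. Take $Z$ from Theorem 2, and let $b_1$ be a Blaschke product of degree at most $s'$ such that $b_1Z$ is stable. Then $\|H_F(b_1g)\|\le t\|g\|$ for all $g$. Hence $\|A^{-1/2}b_1(S)\|\le t$, and we can factor

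$$t^2A-b_1(S)b_1(S)^*=LL^*$$

with $L$ square.

Let $e=\Pi1$, so that $I-SS^*=ee^*$. Put $X=[q_1(S)e\ \cdots\ q_J(S)e]$ and $y=b_1(S)e$. Since functions of $S$ commute,

$$LL^*+yy^*=SLL^*S^*+t^2XX^*.$$

There is therefore a contraction, written in block form, with

$$[\,L\ \ y\,]=[\,SL\ \ tX\,]\begin{bmatrix}\mathsf A&\mathsf B\\ \mathsf C&\mathsf D\end{bmatrix}.$$

The function $\chi(\zeta)=t\big(\mathsf D+\zeta\mathsf C(I-\zeta\mathsf A)^{-1}\mathsf B\big)$ has degree at most $s$. It is bounded by $t$ in $\mathbb D$, and so it is stable.

Because $S^j\to0$, iterating the first block column gives $L=t\sum_{j\ge0}S^jX\mathsf C\mathsf A^j$. Let $\chi^{(j)}$ denote the Taylor coefficients of $\chi$. The second block column then gives

$$\Pi b_1=y=\sum_{j\ge0}S^jX\chi^{(j)}=\Pi(\mathbf q\chi).$$

Thus $b$ divides $b_1-\mathbf q\chi$. ∎

The last lemma is a quantitative polynomial version of the Stolz-angle peak functions of Cascales, Guirao and Kadets [30]. It is also related to Halász's problem on polynomials with a prescribed zero [31].

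**Lemma 5.** *There is a polynomial $\Phi$ of degree at most $D$ that satisfies (6).*

*Proof.* Define $r$ by $1-r=(\mu/8)^{8/\gamma}$, and let

$$f(x)=\Big(\frac{1-r}{1-rx}\Big)^{\gamma/8}=\sum_{j\ge0}f_jx^j.$$

On $\overline{\mathbb D}$, we have $|f|\le1$ and $|\arg f|\le\pi\gamma/16\le1-e^{-\beta}$. Hence

$$|1-f|\le1-|f|+|f|\,|\arg f|\le1-e^{-\beta}|f|.$$

The coefficients $f_j$ are nonnegative and sum to one. Moreover, $f_0=\mu/8$ and $\sum_jjf_j=f'(1)\le1/(1-r)$. Markov's inequality gives $\sum_{j>D}f_j\le\mu/8$.

Form $\Phi$ by deleting the constant term and all terms of degree above $D$, and adding the deleted coefficients to the coefficient of $x$. Then $\Phi(0)=0$, $\Phi(1)=1$, and $|\Phi-f|\le\mu/2$ on $\overline{\mathbb D}$. This proves (6). ∎
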